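# Self-Excitation and an Asymptotically Sharp Inertia Limit for Unsaturated Observer-Synchronized Grid-Forming Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observer-synchronized (OBS) grid-forming control is known to converge almost globally, under explicit conditions, when the network is in quasi-steady state. This paper determines how far that guarantee extends when the electrical dynamics are retained. The setting is one inverter with zero observer inductance, nominal grid frequency, and no current or voltage limiter. The network is linear, passive and stable, and it is inductive in a specified band starting at nominal frequency. Let $M$ be the intrinsic inertia and $D$ the droop coefficient. An explicit constant $\mu_*$ is obtained from the capacitive susceptance of the network. For large $D$, if $M/D^2$ exceeds $\mu_*$ by a fixed margin, an open set of trajectories stays subsynchronous forever. If $M/D^2$ is fixed below $\mu_*$ and the known conditions hold in the limit, almost every trajectory in any prescribed bounded region synchronizes. A separate, nonasymptotic construction treats a published design that meets the known conditions with a tenfold margin. Its full-order model has an open set of trajectories that stay between 24 and 25 Hz on a 50-Hz grid, at currents far above rating.

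## I. Introduction

Grid-forming (GFM) inverters are expected to supply inertia and to regain synchronism after large disturbances. Guarantees of the second property are usually derived with the network replaced by its impedance at nominal frequency. It is therefore important to know which of them survive in the full-order model.

OBS control was introduced by Nurminen *et al.* [1]. Its stability, and that of related observer-based schemes [2], [3], has mainly been studied by linearization. Chen *et al.* [4] added impedance feedforward and transient-current feedback, identified an intrinsic inertia, and proved almost-global convergence of a reduced planar model. They note that their proof does not cover the fast dynamics. Since a larger inertia corresponds to a slower observer, one might expect the proof to carry over when the inertia is large.

For dispatchable virtual oscillator control, sufficient time-scale separation does preserve almost-global stability under line dynamics [5]. For a synchronous generator with stator dynamics, Natarajan and Weiss [6] give sufficient conditions, warn that reduced models can mislead, and report attracting periodic orbits in simulations. To our knowledge, neither a necessary condition for almost-global convergence nor a proved asynchronous trapping region has been published for full-order OBS control.

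The obstruction found here resembles the self-excitation of induction machines by capacitors [7], [8] and the capture of a rotor near a resonance [9]. The OBS frequency falls with the observer voltage, and at a low enough frequency the network appears capacitive. The voltage correction then raises the estimated power, which holds the observer voltage down. The analysis uses standard two-time-scale Lyapunov estimates [10] and adapts the phase-excursion argument of [4].

The main contributions, all for the unsaturated single-inverter model of Section II, are as follows:

1. An inertia limit $\mu_*D^2$ is derived for large $D$. Above it, by any fixed factor, almost-global convergence fails. The constant $\mu_*$ does not depend on the transient-current feedback.
2. The constant is shown to be sharp for almost-everywhere convergence on arbitrarily large bounded regions, under the limiting form of the conditions of [4].
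3. Almost-global convergence is disproved for the full-order model with the high-inertia gains of [4] at short-circuit ratio (SCR) 10.
4. Impedance feedforward is identified as the reason the limit is low. For that grid, with the capacitor neglected, it reduces $\mu_*$ by a factor of more than 20.

Section II presents the model and the constant $\mu_*$. Section III proves the inertia limit, Section IV constructs the counterexample, and Section V concludes.

## II. Modeling and Theoretical Analysis of Full-Order OBS Control

All quantities are per unit, and a dot denotes the derivative in $\tau=\omega_bt$. The voltage reference and the grid frequency equal 1. As in the analysis of [4], the observer inductance is zero, voltage tracking is ideal, and no limiter acts.

### A. Controller and Network

In the nominal rotating frame, write the observer voltage as $\hat v=Vn$, with $V>0$ and $n=e^{j\delta}$. Let $i$ be the inverter current, $i_a=i\bar n$, and $x=\Re i_a$, so that the estimated power is $Vx$. The controller of [4] is

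$$
\begin{aligned}
\dot{\hat v}&=k_o\Delta v, &\Delta v&=n\,[k_p(p_r-Vx)+(1-jk_v)(1-V)],\\
\dot\chi&=k_a(i_a-\chi), &u&=\hat v+\Delta v-r_an(i_a-\chi),
\end{aligned}\tag{1}
$$

with positive gains. The inverter applies $u+(r_f+jl_f)i$, where the second term is the impedance feedforward. With a filter capacitor and a line $R+jX$ to a source $u_g$,

$$
l_f\dot i=u-u_c,\qquad c_f\dot u_c=i-i_g-jc_fu_c,\qquad X\dot i_g=u_c-(R+jX)i_g-u_g. \tag{2}
$$

More generally, consider a network with complex state $w$,

$$
\dot w=Fw+bu+d,\qquad i=b^HPw .
$$

Its admittance at frequency deviation $\nu$ is $Y(\nu)=b^HP(j\nu I-F)^{-1}b$, and its susceptance is $B(\nu)=\Im Y(\nu)$. Put $K=1/(k_ok_v)$. The following is assumed.

- **(A1)** $P=P^H>0$, $PF+F^HP\le0$, and $F$ is Hurwitz.
- **(A2)** $B(\nu)<0$ for $0\le\nu\le1/K$.
- **(A3)** The Thevenin voltage $U$ is nonzero. With its phase as reference, the steady state is $i=(u-U)e^{-j\phi}/Z$, where $U,Z>0$.

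For $R>0$, network (2) satisfies (A1) with $P=\operatorname{diag}(l_f,c_f,X)$. Indeed, an undamped mode would have $i_g=0$, hence $u_c=0$ and $i=0$. It satisfies (A2) if $c_f[R^2+X^2(1+1/K)^2]<X$.

Let $w_a=w\bar n$, $z=(w_a,\chi)$, $\mathbf b=(b,0)$, and $\mathbf d=(d,0)$. Write $x=\ell(z)$, where $\ell$ is real-linear. The full-order model is

$$
\begin{aligned}
\dot V&=k_o[1-V+k_p(p_r-Vx)], &\dot\delta&=\nu(V):=\frac{V-1}{KV},\\
\dot z&=A(\nu)z+\mathbf b\,e+\mathbf d\,e^{-j\delta}, &e&:=1+k_p(p_r-Vx)+jk_v(V-1),
\end{aligned}\tag{3}
$$

where

$$
A(\nu)z=\big((F-j\nu I)w_a-r_ab(i_a-\chi),\;k_a(i_a-\chi)\big).
$$

### B. Parameterization and the Reduced-Model Conditions

The design parameters of [4] are $K$, the droop coefficient $D=K/k_p$, and the inertia $M=D/k_o$. With $\varepsilon=1/D$ and $\mu=M/D^2$,

$$
k_p=K\varepsilon,\qquad k_o=\frac{\varepsilon}{\mu},\qquad \frac1{k_v}=\frac{K\varepsilon}{\mu},\qquad k_pk_v=\mu. \tag{4}
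$$

Let $\sigma=(\cos\phi-Zp_r)/U$. For $|\sigma|<1$, put $\alpha=\arccos\sigma$, $\delta_s=\alpha-\phi$, and $\delta_u=-\alpha-\phi$. Define

$$
W(V)=Z(1+k_pp_r)+k_p(\cos\phi+k_v\sin\phi)V,\qquad
\Gamma(V)=\frac{k_v(Z+k_pV\cos\phi)}{V\,W(V)} .
$$

For $1+k_pp_r>0$, let $V_\pm$ be the positive solutions of $(V-1)W(V)=k_pU(\pm1-\sigma)V$. Theorem 1 of [4] states that almost every trajectory of the reduced model converges to $(1,\delta_s)$ modulo $2\pi$ if

$$
|\sigma|<1,\qquad I_R:=\int_1^{V_+}\Gamma\,dV<2(\pi-\alpha),\qquad I_L:=\int_{V_-}^1\Gamma\,dV<2\alpha. \tag{5}
$$

Put $k_s=\mu U/Z$ and $\beta=1+\mu\sin\phi/Z$. As $D\to\infty$ with $\mu$ fixed, $k_v(V_\pm-1)\to k_s(\pm1-\sigma)/\beta$, and $\Gamma/k_v\to1/\beta$ on $[V_-,V_+]$. The limiting form of (5) is therefore

$$
|\sigma|<1,\qquad \frac{k_s(1-\sigma)}{\beta^2}<2(\pi-\alpha),\qquad \frac{k_s(1+\sigma)}{\beta^2}<2\alpha. \tag{6}
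$$

Since $k_s/\beta^2\le U/(4\sin\phi)$, condition (6) holds for every $\mu>0$ when $|\sigma|<1$, $U(1-\sigma)<8(\pi-\alpha)\sin\phi$, and $U(1+\sigma)<8\alpha\sin\phi$. It then places no limit on the inertia. This is the case for the network of Section IV.

### C. Self-Excitation Constant

Define $\Lambda(V)=VB(\nu(V))$ and

$$
\frac1{\mu_*}=\max_{0<V<1}\Lambda(V)=\max_{\nu<0}\frac{B(\nu)}{1-K\nu}. \tag{7}
$$

As $\nu\to-\infty$, one has $B(\nu)\sim b^HPb/|\nu|$. Thus $\Lambda$ is positive near $V=0$ and tends to zero there. By (A2), $\Lambda<0$ for $V\ge1$. Hence $0<\mu_*<\infty$, and the maximum is attained at some $V_c\in(0,1)$. Neither $\mu_*$ nor $V_c$ depends on $r_a$ or $k_a$.

If the capacitor in (2) is omitted, then $Y(\nu)=1/[R+j(X+L\nu)]$ with $L=l_f+X$. The feedforward thus places a series resonance at the subsynchronous frequency $1-X/L$. Substituting $s=-(X+L\nu)$ gives

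$$
\mu_*=\min_{s>0}\Big(1+K\frac{X+s}{L}\Big)\Big(s+\frac{R^2}{s}\Big).
$$

Bounding each factor below, and evaluating at $s=R$, yields

$$
2R\Big(1+\frac{KX}{L}\Big)\le\mu_*\le2R\Big(1+\frac{K(X+R)}{L}\Big). \tag{8}
$$

Without feedforward, $R$ and $X$ in $Y$ are replaced by $R+r_f$ and $L$, so $\mu_*\ge2(R+r_f)(1+K)$. Table I evaluates these bounds for the data of [4], whose two gain settings have $\mu=0.04$ and $\mu=0.4$.

**Table I.** Bounds on $\mu_*$ for $K=5$, $l_f=0.313$, $r_f=0.105$, $X/R=7$, and no capacitor.

| SCR | With feedforward | Without feedforward |
|---|---|---|
| 1 | 1.35 to 1.52 | at least 2.95 |
| 2 | 0.57 to 0.64 | at least 2.10 |
| 5 | 0.166 to 0.182 | at least 1.59 |
| 10 | 0.062 to 0.068 | at least 1.42 |

## III. Nonlinear Stability Analysis

Fix the network, the parameters $K,p_r,r_a,k_a$, and an arbitrary $H\ge2$. Initial states are taken in

$$
\mathcal B_D=\{(V,\delta,z):\ 0<V\le H,\ |z|\le HD\}.
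$$

The positive constants $c$ and $C$, and those implicit in $O(\cdot)$, are independent of $\varepsilon$ and of the trajectory.

The frequency deviation $\nu(V)$ is not small when $k_o$ is small, and it is unbounded as $V\to0$. The first lemma controls the electrical states at all frequencies at once.

**Lemma 1 (Uniform electrical decay).** *There are a Hermitian inner product, with norm $\|\cdot\|$, and $\lambda_0>0$ such that $\Re\langle z,A(\nu)z\rangle\le-\lambda_0\|z\|^2$ for all $z$ and all real $\nu$.*

*Proof.* Along $\dot z=A(\nu)z$, the term $-j\nu w_a$ does not contribute to the derivative of any Hermitian form in $w_a$. By (A1),

$$
\frac{d}{d\tau}\Big(w_a^HPw_a+\frac{r_a}{k_a}|\chi|^2\Big)\le-2r_a|i_a-\chi|^2 .
$$

Let $P_1>0$ solve $P_1F+F^HP_1=-I$. Then

$$
\frac{d}{d\tau}\,w_a^HP_1w_a\le-\tfrac12|w_a|^2+2r_a^2|P_1b|^2|i_a-\chi|^2 .
$$

Take $\|z\|^2$ to be the first form plus a small multiple of the second. Its derivative is at most $-c(|w_a|^2+|i_a-\chi|^2)$, which is negative definite in $z$ and independent of $\nu$. ∎

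Define

$$
m(V)=-A(\nu(V))^{-1}\mathbf b=\big((j\nu I-F)^{-1}b,\ Y(\nu)\big),\qquad
\zeta=\frac{z}{k_v}-j(V-1)m(V).
$$

Since $(j\nu I-F)^{-1}=KV[j(V-1)I-KVF]^{-1}$, the function $m$ extends smoothly to $V=0$.

**Lemma 2 (Voltage drift).** *Fix $\mu_0>0$. For small $\varepsilon$, uniformly in $\mu\ge\mu_0$, a trajectory from $\mathcal B_D$ continues to exist as long as $V\le H+1$. During that time,*

$$
\|\zeta\|\le C(e^{-\lambda_0\tau/2}+\varepsilon), \tag{9}
$$

$$
\dot V=\varepsilon\Big[(1-V)\Big(\frac1\mu-\Lambda(V)\Big)+O(e^{-\lambda_0\tau/2}+\varepsilon)\Big]. \tag{10}
$$

*Proof.* By the definition of $\zeta$, $x/k_v=(1-V)B(\nu)+\ell(\zeta)$. Equations (3) and (4) give

$$
\begin{aligned}
\dot V&=\varepsilon\Big[(1-V)\Big(\frac1\mu-\Lambda(V)\Big)+\frac{p_r}{k_v}-V\ell(\zeta)\Big],\\
\dot\zeta&=A(\nu)\zeta+\mathbf b\Big[\frac{1+k_pp_r}{k_v}-k_pV\frac{x}{k_v}\Big]+\frac{\mathbf d\,e^{-j\delta}}{k_v}-j\dot V\,\frac{d}{dV}\big[(V-1)m(V)\big].
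\end{aligned}
$$

For $0<V\le H+1$, every term after $A(\nu)\zeta$ is bounded by $C\varepsilon(1+\|\zeta\|)$. Also $\|\zeta(0)\|\le C$, because $D/k_v=K/\mu$. Lemma 1 and Gronwall's inequality give (9), and (10) follows.

For the given parameters, $z$ therefore stays bounded. Since $1+k_pp_r>0$, equation (3) gives $\dot V>0$ near $V=0$. The trajectory can thus neither escape to infinity nor reach $V=0$. ∎

**Lemma 3 (Voltage recovery).** *Fix $\mu\in(0,\mu_*)$ and put $y=k_v(V-1)$. For small $\varepsilon$, every trajectory from $\mathcal B_D$ exists for all $\tau\ge0$ and eventually satisfies $|y|+|z|\le C$.*

*Proof.* By (7) and (A2), $1/\mu-\Lambda(V)\ge c$ for all $V>0$. Integrating (10) gives

$$
|V(\tau)-1|\le(H-1)e^{-c\varepsilon\tau}+C\varepsilon .
$$

Thus $V$ never reaches $H+1$, and eventually $|V-1|+\|\zeta\|\le C\varepsilon$. The claim follows from $k_v\varepsilon=\mu/K$ and $z=k_v\zeta+jy\,m(V)$. ∎

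In the region reached in Lemma 3, the dynamics are a perturbed swing equation. Let $z_\varepsilon(y,\delta)$ be the zero of the right-hand side of the $z$-equation in (3). That side is real-affine in $z$, with linear part $A(\nu)-k_pV\mathbf b\ell$. Moreover, $V=1+K\varepsilon y/\mu$ and $\nu=k_oy/V$. Hence $z_\varepsilon$ is unique and smooth in $(y,\delta,\varepsilon)$, including at $\varepsilon=0$.

Put $\xi=z-z_\varepsilon$, and let a prime denote the derivative in $k_o\tau$. Then $y'=-y+\mu(p_r-Vx)$ and $\delta'=y/V$. If $y=0$ or $\varepsilon=0$, then $\nu=0$, and the current of $z_\varepsilon$ is $(e-Ue^{-j\delta})e^{-j\phi}/Z$. The case $y=0$ determines the torque

$$
T(\delta)=\frac{\mu U\,[\cos(\delta+\phi)-\sigma]}{Z+k_p\cos\phi},
$$

and the case $\varepsilon=0$ determines the damping $\beta$. Consequently,

$$
\delta'=y+O(\varepsilon|y|),\qquad y'=T(\delta)-\beta y+O(\varepsilon|y|+\|\xi\|). \tag{11}
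$$

Also $\xi'=k_o^{-1}[A(\nu)-k_pV\mathbf b\ell]\xi+O(|y'|+|\delta'|)$. For small $\varepsilon$, Lemma 1 gives

$$
(\|\xi\|^2)'\le-\frac{\lambda_0}{k_o}\|\xi\|^2+C\|\xi\|\,(|y|+|T|). \tag{12}
$$

**Lemma 4 (Phase boundedness).** *If (6) also holds, then for small $\varepsilon$ each trajectory in Lemma 3 has bounded phase.*

*Proof.* By (12), eventually $\|\xi\|\le C\varepsilon$. By (11), eventually

$$
-k_s(1+\sigma)/\beta-C\varepsilon\le y\le k_s(1-\sigma)/\beta+C\varepsilon .
$$

Condition (6) allows a closed interval $J\subset(\delta_s,\delta_u+2\pi)$ to be chosen, independently of $\varepsilon$, with length $|J|>k_s(1-\sigma)/\beta^2$. On $J$ and its $2\pi$-translates,

$$
(y+\beta\delta)'=T+O(\varepsilon)<0 .
$$

If $\delta$ were unbounded above, it would cross a translate of $J$ at arbitrarily late times and leave it with $y\ge0$. At entry, $y$ would then exceed $\beta|J|$, contradicting the bound on $y$. An interval in $(\delta_u,\delta_s)$, where $T>0$, gives the lower bound on $\delta$ in the same way. ∎

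**Theorem 1 (Inertia limit for large droop coefficient).** *Consider the unsaturated model (3) under (A1)–(A3), with the network, $K,p_r,r_a,k_a$, and $H\ge2$ fixed.*

*(a) For each $\mu_1>\mu_*$, there are $V_b\in(V_c,1)$ and $D_0$ with the following property. For all $D\ge D_0$ and all $M\ge\mu_1D^2$, every trajectory from $\mathcal B_D$ with $V(0)\le V_c$ satisfies*

$$
V(\tau)<V_b,\qquad \dot\delta(\tau)<\nu(V_b)<0\qquad\text{for all }\tau\ge0 .
$$

*In particular, almost-global convergence fails.*

*(b) For each $\mu\in(0,\mu_*)$ satisfying (6), there is $D_0$ with the following property. For $D\ge D_0$ and $M=\mu D^2$, every trajectory from $\mathcal B_D$ converges to an equilibrium. For almost every such trajectory, the limit is exponentially stable and has $V=1$ and $\delta=\delta_s$ modulo $2\pi$.*

*Proof.* (a) Since $\Lambda(V_c)>1/\mu_1$, there is $V_b\in(V_c,1)$ such that $(1-V)(1/\mu-\Lambda)\le-c$ on $[V_c,V_b]$ for all $\mu\ge\mu_1$. Suppose that $V$ first reaches $V_b$ at $\tau_2$, and let $\tau_1$ be the last earlier time at which $V=V_c$. For small $\varepsilon$, (10) gives

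$$
V_b-V_c\le\varepsilon\int_{\tau_1}^{\tau_2}\big(-c+C\varepsilon+Ce^{-\lambda_0\tau/2}\big)\,d\tau\le\frac{2C\varepsilon}{\lambda_0}.
$$

This is impossible for small $\varepsilon$. The frequency bound follows because $\nu(V)$ is increasing.

(b) Write $T_\delta=dT/d\delta$, and define

$$
E=\tfrac12y^2-\int_0^\delta T(s)\,ds-\theta yT(\delta)+\|\xi\|^2 .
$$

By (11), the derivative of the first three terms is

$$
-(\beta+\theta T_\delta)y^2+\theta\beta yT-\theta T^2+O\big(\varepsilon(y^2+T^2)+\|\xi\|(|y|+|T|)\big).
$$

Fix $\theta>0$ small, so that the explicit quadratic form is uniformly negative definite. Adding (12) and taking $\varepsilon$ small gives

$$
E'\le-c\,(y^2+T^2+\|\xi\|^2). \tag{13}
$$

The trajectory is bounded by Lemmas 3 and 4. By LaSalle's principle, it approaches the discrete set of equilibria $\{y=0,\ T=0,\ \xi=0\}$. It therefore converges to one of them.

At each equilibrium, $\nabla E=0$ and $T_\delta\ne0$. By (13), the Hessian $\mathcal H$ of $E$ and the Jacobian $\mathcal J$ satisfy $\mathcal H\mathcal J+\mathcal J^T\mathcal H<0$. The inertia theorem [11] then states that $\mathcal J$ is hyperbolic, with as many unstable eigenvalues as $\mathcal H$ has negative ones.

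At $\delta_s$, one has $T_\delta<0$, and $\mathcal H>0$ for small $\theta$. At $\delta_u$, the diagonal entry $-T_\delta$ of $\mathcal H$ is negative. The stable manifolds of the countably many equilibria of this second kind have measure zero. ∎

Part (a) includes a start with the circuit at rest and a low observer voltage. In the reduced model, $V$ recovers from every positive value [4, Lemma 2]. In the full-order model above the limit, it never passes $V_b$.

## IV. Counterexample at the Published Parameters

Theorem 1 does not specify $D_0$, so a particular design needs its own proof. Consider (1) and (2) with Setting 2 of [4] at SCR 10, with the filter values rounded in per unit:

$$
\begin{gathered}
k_o=0.01,\quad k_p=0.02,\quad k_v=20,\quad p_r=0.7,\quad r_a=0.5,\quad k_a=10,\\
l_f=0.313,\quad c_f=0.03,\quad R+jX=\frac{1+7j}{10\sqrt{50}},\quad |u_g|=1 .
\end{gathered}\tag{14}
$$

Thus $D=250$, $K=5$, and $M=25000$. Every quantity below is defined exactly, and the decimals are its rounded value. No simulation is used.

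### A. Evaluation of the Reduced-Model Conditions

For (14), $U=1.0030$, $Ze^{j\phi}=0.01423+0.09928j$, $\sigma=0.0714$, and $\alpha=1.499$. Furthermore, $V_-=0.957$ and $V_+=1.037$, and $\Gamma<4.6$ on $[0.95,1.04]$. Hence $I_R,I_L<0.23$, while both right-hand sides in (5) exceed 2.9.

### B. Modal Form Near a Self-Excited State

The function

$$
1-V+k_p\Big(p_r-V\,\Re\big[(V+jk_v(V-1))\,Y(\nu(V))\big]\Big)
$$

changes sign between $V=0.28317$ and $V=0.28318$. Let $V_0=0.283177$ be its zero there, and put

$$
\nu_0=\nu(V_0)=-0.50627,\qquad e_0=V_0+jk_v(V_0-1),\qquad i_0=Y(\nu_0)e_0=129.04-14.10j .
$$

Let $x_0=\Re i_0$ and $z_0=m(V_0)e_0$. If the grid source were absent, $(V_0,z_0)$ would be constant under (3). It remains to construct a trapping region with the source present.

Let $A_0=A(\nu_0)$. The transfer function of $\dot z=A_0z+\mathbf be$ from $e$ to $i_a$ is $1/\mathcal Z(s)$, where

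$$
\mathcal Z(s)=l_f(s+j\nu_0)+\frac{r_as}{s+k_a}+\frac{R+Xp}{1+c_fp(R+Xp)},\qquad p=s+j(1+\nu_0).
$$

The four zeros $s_k$ of $\mathcal Z$ are the eigenvalues of $A_0$. Table II lists them, together with $r_k=1/\mathcal Z'(s_k)$ and $q_k=k_a/(s_k+k_a)$.

**Table II.** Electrical modes at $\nu_0$.

| $k$ | $s_k$ | $r_k$ | $q_k$ |
|---|---|---|---|
| 0 | $-0.03128+0.23681j$ | $2.1612+0.0115j$ | $1.0026-0.0238j$ |
| 1 | $-0.214+20.597j$ | modulus $<0.40$ | modulus $<0.44$ |
| 2 | $-0.195-21.358j$ | modulus $<0.40$ | modulus $<0.44$ |
| 3 | $-11.300+0.043j$ | modulus $<0.31$ | modulus $<7.8$ |

Normalize the eigenvectors $\mathbf h_k$ to have $i_a$-component 1. Their $\chi$-components are then $q_k$, and $\mathbf b=\sum r_k\mathbf h_k$. An input added to $\dot\chi$ reaches $i_a$ through $r_a/[(s+k_a)\mathcal Z(s)]$. The unit vector in the $\chi$-direction is therefore $\sum l_ar_kq_k\mathbf h_k$, where $l_a=r_a/k_a=0.05$.

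Let $z_U$ solve $(A_0+j\nu_0I)z_U=-\mathbf d$. Its $\chi$- and $i_a$-components satisfy

$$
|\chi_U|\le|i_U|=\frac{U}{|\mathcal Z(-j\nu_0)|}=7.992<8 .
$$

In this section, put $y=10^3(V-V_0)$, and let a tilde denote a deviation from the self-excited state. Write

$$
z=z_0+z_Ue^{-j\delta}+\sum_{k=0}^3f_k\mathbf h_k .
$$

Then

$$
\begin{aligned}
\tilde x&=\Re\Big(i_Ue^{-j\delta}+\sum f_k\Big), &\tilde\chi&=\chi-i_0=\chi_Ue^{-j\delta}+\sum q_kf_k,\\
\tilde e&=(jk_v-k_px_0)\tilde V-k_pV\tilde x, &\tilde\nu&=\frac{\tilde V}{KVV_0}=\frac{\tilde V}{KV_0^2}-\frac{\tilde\nu\tilde V}{V_0}.
\end{aligned}
$$

The difference $A(\nu)-A_0$ multiplies every component except $\chi$ by $-j\tilde\nu$. Since $z_0=-\sum(r_ke_0/s_k)\mathbf h_k$, equation (3) gives exactly

$$
\dot f_k=(s_k-j\tilde\nu)f_k+r_ku_k,\qquad u_k=\tilde e+j\tilde\nu\Big(\frac{e_0}{s_k}+l_aq_k\chi\Big). \tag{15}
$$

### C. Slow Coordinates

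Let $\psi=(V/V_0)\tilde x-\Re f_0$. The equations for $f_0$ and $y$ become

$$
\begin{aligned}
\dot f_0&=s_0f_0-\rho(\Re f_0+\psi)+\gamma y+j\tilde\nu(-0.9f_0+c_1y+\Psi),\\
\dot y&=-hy-g(\Re f_0+\psi),
\end{aligned}\tag{16}
$$

where $\Psi=c_2\tilde\chi-0.1f_0$. With $C_0=r_0(e_0/s_0+l_aq_0i_0)=-115.05+11.97j$, the coefficients are

$$
\begin{aligned}
\gamma&=10^{-3}\big[r_0(jk_v-k_px_0)+jC_0/(KV_0^2)\big]=-0.03567-0.24376j,\\
\rho&=k_pV_0r_0=0.012240+0.000065j,\\
h&=k_o(1+k_px_0)=0.03581,\qquad g=10^3k_ok_pV_0=0.05664,\\
c_1&=-10^{-3}C_0/V_0=0.406-0.042j,\qquad c_2=l_ar_0q_0 .
\end{aligned}
$$

Table II gives $|c_2|<0.109$ and $|c_2q_0-0.1|<0.01$.

With $\psi$ and $\tilde\nu$ set to zero, (16) is a real linear system with characteristic polynomial

$$
s^3+0.11061s^2+0.05808s+0.005262 .
$$

Its roots are $\lambda_1=-0.0087+0.2375j$, $\bar\lambda_1$, and $-\lambda_2=-0.0932$. The corresponding modal coordinates are

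$$
\eta_1=f_0+a_1\bar f_0+a_2y,\qquad \eta_2=y+\Re(a_3\eta_1),
$$

where

$$
\begin{aligned}
a_1&=\frac{s_0-\lambda_1}{\bar s_0-\lambda_1}=0.0036-0.0474j,\qquad
a_2=\frac{\gamma+a_1\bar\gamma}{\lambda_1+h}=-1.014-0.014j,\\
a_3&=\frac{g(1-\bar a_1)}{(1-|a_1|^2)(\lambda_1+\lambda_2)}=0.065-0.215j .
\end{aligned}
$$

Put $b_1=\rho+a_1\bar\rho+a_2g=2(s_0-\lambda_1)$ and $b_2=g+\Re(a_3b_1)$. Then

$$
|a_1|<0.048,\quad |a_2|<1.02,\quad |a_3|<0.23,\quad |b_1|<0.046,\quad |b_2|<0.054 .
$$

In these coordinates, (16) reads

$$
\begin{aligned}
\dot\eta_1&=(\lambda_1-0.9j\tilde\nu)\eta_1-b_1\psi+j\tilde\nu N,\\
\dot\eta_2&=-\lambda_2\eta_2-b_2\psi+\tilde\nu\,\Re[ja_3(N-0.9\eta_1)],\\
N&=(0.9a_2+c_1-a_1\bar c_1)y+1.8a_1\bar f_0+\Psi-a_1\bar\Psi .
\end{aligned}
$$

The coefficient of $y$ in $N$ has modulus less than 0.52.

The oscillatory parts of $\psi$ are removed next. Let $S=\Re\sum_{k=1}^3f_k/s_k$. By (15),

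$$
\psi=\Re(i_Ue^{-j\delta})+\dot S+\psi_1,\qquad
\psi_1=\frac{\tilde V\tilde x}{V_0}-\Re\sum_{k=1}^3\frac{r_ku_k-j\tilde\nu f_k}{s_k}.
$$

Let $\Pi_1(\delta)$ and $\Pi_2(\delta)$ be the $2\pi$-periodic solutions of

$$
\nu_0\,\partial_\delta\Pi_1=\lambda_1\Pi_1-b_1\Re(i_Ue^{-j\delta}),\qquad
\nu_0\,\partial_\delta\Pi_2=-\lambda_2\Pi_2-b_2\Re(i_Ue^{-j\delta}).
$$

The coefficients of $e^{\mp j\delta}$ in $\Pi_1$ have moduli $|b_1i_U|/(2|\lambda_1\pm j\nu_0|)$, which are less than 0.69 and 0.25, respectively. The amplitude of $\Pi_2$ is $|b_2i_U|/|\lambda_2+j\nu_0|$. Hence

$$
|\Pi_1|<0.94,\qquad |\partial_\delta\Pi_1+0.9j\Pi_1|<0.55,\qquad |\Pi_2|,\ |\partial_\delta\Pi_2|<0.84 .
$$

For $k=1,2$, define $\hat\eta_k=\eta_k-\Pi_k+b_kS$. Then

$$
\dot{\hat\eta}_1=(\lambda_1-0.9j\tilde\nu)\hat\eta_1+G_1,\qquad \dot{\hat\eta}_2=-\lambda_2\hat\eta_2+G_2, \tag{17}
$$

where

$$
\begin{aligned}
G_1&=\tilde\nu(jN-\partial_\delta\Pi_1-0.9j\Pi_1)-b_1[\psi_1+(\lambda_1-0.9j\tilde\nu)S],\\
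G_2&=\tilde\nu\big(\Re[ja_3(N-0.9\eta_1)]-\partial_\delta\Pi_2\big)-b_2(\psi_1-\lambda_2S).
\end{aligned}
$$

### D. Trapping Region

Define

$$
\mathcal T=\{\,|\hat\eta_1|\le4,\ \ |\hat\eta_2|\le0.3,\ \ |f_1|,|f_2|\le0.4,\ \ |f_3|\le0.02\,\}.
$$

For each $\delta$, these five coordinates form an invertible real-affine function of $(V,z)$. Thus $\mathcal T$ is compact modulo $2\pi$ and has nonempty interior.

**Lemma 5 (Subsynchronous trapping).** *The set $\mathcal T$ is positively invariant. On it, $|y|<2.3$ and $|\tilde\nu|<0.0058$.*

*Proof.* On $\mathcal T$, the definitions give, in order,

$$
\begin{aligned}
|S|&\le0.8/20+0.02/11<0.042,\\
|\eta_1|&\le4+0.94+0.002<4.95,\\
|y|&\le0.3+0.84+0.003+0.23(4.95)<2.3,\\
|f_0|&\le[4.95+1.02(2.3)]/0.952<7.7 .
\end{aligned}
$$

It follows that

$$
|\tilde\nu|<0.0058,\qquad |\tilde x|<16.6,\qquad |\chi|<147,\qquad |\tilde e|<0.142 .
$$

Since $|e_0|<14.4$, equation (15) gives $|u_1|,|u_2|<0.17$ and $|u_3|<0.5$. Consequently,

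$$
\begin{aligned}
|\psi_1|&\le0.135+0.008+0.015<0.16,\\
|\Psi|&\le0.01(7.7)+0.109(8+0.352+0.156)<1.01,\\
|N|&\le0.52(2.3)+0.087(7.7)+1.048(1.01)<3,\\
|G_1|&\le0.0058(3+0.55)+0.046(0.16+0.011)<0.029,\\
|G_2|&\le0.0058\,[0.23(3+4.46)+0.84]+0.054(0.16+0.004)<0.024 .
\end{aligned}
$$

In (15) and (17), the imaginary parts of the diagonal coefficients do not affect the moduli. On the face of $\mathcal T$ where a coordinate attains its bound, the derivative of its modulus is therefore at most

$$
\begin{aligned}
\hat\eta_1&:\ -0.008(4)+0.029<0, &\hat\eta_2&:\ -0.09(0.3)+0.024<0,\\
f_1,f_2&:\ -0.19(0.4)+0.40(0.17)<0, &f_3&:\ -11(0.02)+0.31(0.5)<0 .
\end{aligned}
$$

The vector field points strictly inward on every face. ∎

**Theorem 2 (Failure of almost-global convergence at the published design).** *The parameters (14) satisfy the reduced-model conditions (5). Nevertheless, the unsaturated full-order model (1)–(2) has a nonempty open set of initial states whose trajectories satisfy*

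$$
0.280<V(\tau)<0.286,\qquad -0.513<\dot\delta(\tau)<-0.500\qquad\text{for all }\tau\ge0 .
$$

*The same holds for all parameters sufficiently close to (14).*

*Proof.* Condition (5) was verified in Section IV-A. By Lemma 5, the interior of $\mathcal T$ is the required set. All the inequalities involved are strict, and $\mathcal T$ is compact modulo $2\pi$. They therefore persist under small parameter changes. ∎

On a 50-Hz grid, these trajectories run between 24 and 25 Hz. Theorem 2 is consistent with the theorem of [4], which concerns the reduced model. It is also consistent with the electromagnetic transient simulations reported there, which start at an operating point or at $V=1.5$.

## V. Conclusion

The almost-global convergence of the reduced OBS model does not extend to the unsaturated full-order model at large inertia. Under (A1)–(A3) and for large $D$, self-excitation occurs once $M/D^2$ exceeds the constant (7) by a fixed margin. Below that constant, the limiting reduced-model conditions give almost-everywhere convergence on any prescribed bounded region. Transient-current feedback leaves the constant unchanged, while impedance feedforward lowers it substantially on the strong grids of Table I. An explicit trapping region shows that the failure occurs at a published design.

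These results have three limitations. The convergence statement is semiglobal, since $D_0$ depends on the region and is not explicit. The grid frequency is nominal and the observer inductance is zero. Finally, the currents in $\mathcal T$ exceed 100 p.u., so hardware would limit or trip before reaching that set. The counterexample thus shows that a full-order almost-global guarantee for this design must model such limits or change the controller. Whether a particular limiter restores convergence is not decided here.

## References

[1] T. Nurminen, R. Mourouvin, M. Hinkkanen, and J. Kukkola, "Multifunctional grid-forming converter control based on a disturbance observer," *IEEE Trans. Power Electron.*, 2024.

[2] X. Gao, J. Zhang, T. Li, and M. Zhang, "Robust grid-forming control based on virtual flux observer," arXiv:2601.16418, 2026.

[3] J. Määttä, M. Hinkkanen, T. Nurminen, O. Karaca, R. Mourouvin, J. Kukkola, and L. Harnefors, "Disturbance-observer-based grid-forming control for unbalanced grids," arXiv:2608.11857, 2026.

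[4] A. Chen, X. Meng, H. Wang, B. Liu, and Y. Zhu, "The intrinsic inertia, droop, and nonlinear stability of observer-synchronized grid-forming control," arXiv:2606.31756, 2026.

[5] D. Groß, M. Colombino, J.-S. Brouillon, and F. Dörfler, "The effect of transmission-line dynamics on grid-forming dispatchable virtual oscillator control," arXiv:1802.08881, 2018.

[6] V. Natarajan and G. Weiss, "Almost global asymptotic stability of a grid-connected synchronous generator," arXiv:1610.04858, 2016.

[7] C. F. Wagner, "Self-excitation of induction motors with series capacitors," *Trans. AIEE*, vol. 60, 1941.

[8] M. Bodson and O. Kiselychnyk, "Analysis of triggered self-excitation in induction generators and experimental validation," *IEEE Trans. Energy Convers.*, 2012.

[9] V. O. Kononenko, *Vibrating Systems with a Limited Power Supply*. Iliffe, 1969.

[10] P. Kokotović, H. K. Khalil, and J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design*. Academic Press, 1986.

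[11] A. Ostrowski and H. Schneider, "Some theorems on the inertia of general matrices," *J. Math. Anal. Appl.*, vol. 4, pp. 72–84, 1962.
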